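\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cR}{\mathcal R}
\newcommand{\cE}{\mathcal E}
\newcommand{\eps}{\epsilon}
\newcommand{\mix}[1]{\|#1\|_{2,1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Attaining the Oracle Risk in Polynomial Time\\ in Sparse Multi-Task Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We consider $T$ linear regressions, with $n$ observations each, that share $s$ relevant variables out of $M$. Under a restricted eigenvalue condition with constant $\kappa$, the prediction error of the Group Lasso is of order $\kappa^{-2}\sigma^2s/n$ for large $T$. An oracle that knows the relevant variables has error $\sigma^2s/n$. We show that a large number of tasks closes this gap. Under the same condition, a randomized polynomial-time estimator has error at most $(1+o(1))\sigma^2s/n$ whenever $\kappa$ is fixed and $T/\log M\to\infty$. The bound is non-asymptotic and holds for every sparse coefficient vector. It requires no lower bound on the signal, no upper bound on eigenvalues, and no knowledge of $s$ or $\kappa$. The constant one is the exact minimax constant, and the order $\log M$ of the number of tasks cannot be reduced in general. We also show that the Group Lasso can lose the factor $\kappa^{-2}$ for every value of its tuning parameter, however large $T$ is.
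\end{abstract}

\section{Introduction}

This paper is about prediction in a system of linear regressions
\begin{equation}\label{model}
y_t=X_t\beta_t^*+W_t,\qquad t=1,\dots,T.
\end{equation}
Each $X_t$ is a deterministic $n\times M$ matrix, and the noise vectors $W_t$ are independent $\cN(0,\sigma^2I)$. The unknown vectors $\beta^*_t$ vanish outside a common set of at most $s$ variables. This is a basic model of multi-task learning \cite{AEP}, where both $M$ and $T$ may be much larger than $n$.

If the common set were known, least squares would have mean prediction error $\sigma^2s/n$, however correlated the variables are. We call this the oracle risk. For an unknown set, Lounici, Pontil, Tsybakov and van de Geer \cite[Theorem 3.1]{LPTG} proved that the Group Lasso $\hat\beta^{GL}$ satisfies, with high probability,
\begin{equation}\label{old}
\frac1{nT}\|X(\hat\beta^{GL}-\beta^*)\|^2\le\frac{64}{\kappa^2}\,\frac{\sigma^2s}{n}\Big(1+\frac{A_0\log M}{\sqrt T}\Big),
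\end{equation}
where $A_0>8$ and $\kappa\le1$ is a restricted eigenvalue of the design. Many tasks therefore remove the effect of the dimension. Later work has reduced the term that involves $\log M$. The factor $\kappa^{-2}$ in front of the oracle risk has remained, and for large $T$ it is the whole loss.

We show that many tasks remove this factor too. Under the assumptions of \eqref{old}, we construct a polynomial-time estimator that satisfies, for $T\ge\log M$ and with probability at least $1-1/M$,
\[
\frac1{nT}\|X(\hat\beta-\beta^*)\|^2\le\frac{\sigma^2s}{n}\bigg\{1+\frac C{\kappa^2}\Big(\frac{\log M}{T}\,\log\frac{eT}{\log M}\Big)^{1/4}\bigg\}.
\]
The reason for the gain is the following. In standard units, the noise adds about $T$ to the squared correlation between a variable and the residual, summed over the tasks. The Group Lasso uses a penalty that dominates this amount. But the amount is predictable up to fluctuations of order $\sqrt{T\log M}$, so it can be subtracted instead. The difficulty is to do so when the residual itself depends on the data and only a restricted eigenvalue condition is available.

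Section \ref{sec:2} describes the estimator and its relation to earlier work. Section \ref{sec:3} contains the main result, Theorem \ref{main}, which covers all $T\ge1$. For large $T$ it also improves the estimation bounds of \cite{LPTG} from $\kappa^{-2}$ to $\kappa^{-1}$. Section \ref{sec:4} constructs and analyzes the screening step on which the theorem rests. Section \ref{sec:5} gives lower bounds for arbitrary estimators and for the Group Lasso. The Appendix lists the Gaussian facts that we use.

\section{Method and related work}\label{sec:2}

We use the notation of \cite{LPTG}. Stacking the equations \eqref{model} gives $y=X\beta^*+W$ with $X$ block diagonal. Let $\N_k=\{1,\dots,k\}$. For $v\in\R^{MT}$, put $v^j=(v_{tj}:t\in\N_T)$ and
\[
\mix v=\sum_j\|v^j\|,\qquad \|v\|_{2,\infty}=\max_j\|v^j\|,
\]
where $\|\cdot\|$ is the Euclidean norm. For $J\subseteq\N_M$, the vector $v_J$ keeps the groups $v^j$ with $j\in J$ and is zero elsewhere. Let $J(v)=\{j:v^j\ne0\}$ and $M(v)=|J(v)|$. The symbols $C,C_1,C_2,C_*$ denote absolute constants.

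It is convenient to standardize. Set
\[
A=X/\sqrt n,\qquad b=\sqrt n\,\beta^*/\sigma,\qquad \mu=Ab,\qquad Y=y/\sigma=\mu+w,
\]
so that $w$ is standard Gaussian. As in \cite{LPTG}, the diagonal entries of $A^\top A$ are assumed to equal $1$. Hence $\|Av_{\{j\}}\|=\|v^j\|$ and $\|(A^\top u)^j\|\le\|u\|$ for all $u,v$. Let $P_J$ be the orthogonal projector onto $\{Av_J:v\in\R^{MT}\}$, and let $d_J\le T|J|$ be its rank. We write $S=J(b)$ and
\[
B(J)=\mix{b_{J^c}}
\]
for the amount of signal that the set $J$ misses.

Fix $\delta\in(0,1)$. Put $L=\log(24M/\delta)$ and, for $k\in\N_M$,
\[
\ell_k=\log\frac{eM}k+\frac1k\log\frac8\delta,\qquad \nu_k=\sqrt T+\sqrt{2\ell_k},\qquad p_k=k\big(\sqrt{T\ell_k}+\ell_k\big).
\]
Note that $1\le\ell_k\le L$. The estimator uses a routine $\mathrm{Screen}$, defined in Section \ref{sec:4}. It replaces a set of variables by another set of the same size, with the aim of reducing $B(J)$.

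\begin{enumerate}
\item \emph{Copies.} Let $\Lambda_h=2^{h-1}L$, and let $h_0\ge0$ be the number of integers $h\ge1$ with $\Lambda_h\le T$. Using Lemma \ref{clone}, generate from $Y$ independent vectors $Y^{(0)}\sim\cN(\mu,4I)$ and $Y^{(h)}\sim\cN(\mu,2^{h+1}I)$, $1\le h\le h_0$.

\item \emph{Candidates.} Do the following for each $k\in\N_{M-1}$ and $m\in\N_{MT}$. Let $\tilde b$ minimize
\begin{equation}\label{init}
\|Y^{(0)}-Av\|^2+16\nu_k\mix v,
\end{equation}
and let $J_{h_0+1}$ index the $k$ largest norms $\|\tilde b^j\|$. For $h=h_0,\dots,1$, set
\[
J_h=\mathrm{Screen}\big(J_{h+1},Y^{(h)};m,\Lambda_h,C_*mT\big).
\]
The constant $C_*$ is fixed in the proof of Theorem \ref{main}. Let $\cJ$ consist of $\N_M$ and all the sets $J_1$ obtained in this way.

\item \emph{Fit.} Let $(\hat J,\hat b)$ minimize, over $J\in\cJ$ and $v\in\R^{MT}$,
\begin{equation}\label{crit}
\mathrm{Crit}(J,v)=\|Y-Av\|^2+8\nu_{|J|}\mix{v_{J^c}}+2d_J+40p_{|J|}.
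\end{equation}
The estimator is $\hat\beta=\sigma\hat b/\sqrt n$.
\end{enumerate}

The procedure depends only on $X,y,\sigma$ and $\delta$. It solves polynomially many ridge regressions and convex problems of Group Lasso type. The remaining work takes an expected number of real operations and random draws that is polynomial in $n,M,T$. This is what we mean by polynomial time. The polynomial does not depend on $\kappa$ or $\beta^*$.

We now turn to earlier work. The Group Lasso is due to Yuan and Lin \cite{YL}. The term $\log M/\sqrt T$ in \eqref{old} was reduced to $(\log M)/T$ in \cite{LPGT}; see also \cite{HZ,BLT17}. A minimax lower bound with $\log(eM/s)/T$ is given in \cite[Theorem 6.1]{LPGT}. Upper bounds with $\log(eM/s)$ in place of $\log M$ were obtained for one task in \cite{BLT18} and for grouped variables in \cite{LZY}, under variants of the restricted eigenvalue condition. In all these upper bounds, a design constant multiplies the whole rate. Exact constants are known for Group Slope with orthogonal groups \cite{BGSB}. Concave penalties match the oracle when all nonzero groups are large \cite{HBM}. Exponential weighting needs no condition on the design \cite{LB,RT}, but it combines exponentially many models.

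For $T=1$, the design constant cannot be avoided by the Lasso \cite{Bel,vdG}. Under a complexity assumption, it cannot be avoided by any polynomial-time method with sparse output \cite{ZWJ}. We know of no earlier polynomial-time estimator that attains the oracle risk uniformly in $\beta^*$ under the assumptions of \cite{LPTG}, even up to a factor independent of $\kappa$.

Several of our tools are borrowed. In the sequence model, chi-square statistics are known to find groups whose norm is below the noise level \cite{BMNT}. Multiplicative weights combined with weighted least squares were used for noiseless grouped problems in \cite{CMMP}, and restarts were used for sparse stochastic optimization in \cite{ANW}. We also use Gaussian sample cloning \cite{Nem}, cosine statistics \cite{Jin}, mixtures of exponential martingales \cite{Rob}, and a dimension penalty of the kind studied in \cite{BM}. The new element is the screening step, which runs the reweighting on the unobserved mean $\mu$ with an error below the noise level.

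\section{Sparsity oracle inequality}\label{sec:3}

Let $s\in\N_M$. Our only further condition on the design is Assumption 3.1 of \cite{LPTG}, a group version of the condition of \cite{BRT}.

\begin{assumption}\label{RE}
There is $\kappa>0$ such that $\|A\Delta\|\ge\kappa\|\Delta_J\|$ whenever $|J|\le s$ and $\mix{\Delta_{J^c}}\le3\mix{\Delta_J}$.
\end{assumption}

The normalization implies $\kappa\le1$. Let $J_\Delta$ index the $s$ largest norms $\|\Delta^j\|$. Call $\Delta$ \emph{concentrated} if $\mix{\Delta_{J_\Delta}}\ge\mix\Delta/4$. In that case Assumption \ref{RE} gives
\begin{equation}\label{conc}
\|\Delta_{J_\Delta}\|\le\|A\Delta\|/\kappa,\qquad \mix\Delta\le4\sqrt s\,\|A\Delta\|/\kappa.
\end{equation}
Every $\Delta$ with $M(\Delta)\le4s$ is concentrated. If $\Delta$ is not concentrated, any $s$ groups carry at most a quarter of $\mix\Delta$.

\begin{lemma}\label{geo}
Let Assumption \ref{RE} hold, and let $M(b)\le s$ and $|J|=s$. For all $v\in\R^{MT}$,
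\begin{align}
\mix{v-b}&\le4\max\big\{\sqrt s\,\|A(v-b)\|/\kappa,\ \mix{v_{J^c}}-B(J)\big\},\label{g1}\\
\kappa^2\|v_J\|^2&\le\|Av\|^2+\mix{v_{J^c}}^2/s.\label{g2}
\end{align}
If $J$ indexes the $s$ largest of some numbers $\pi_1,\dots,\pi_M\ge0$, then
\begin{equation}\label{g3}
B(J)\le\sum_j\big|\pi_j-\|b^j\|\big|.
\end{equation}
\end{lemma}

\begin{proof}
Let $\Delta=v-b$. If $\Delta$ is concentrated, \eqref{g1} follows from \eqref{conc}. Otherwise
\[
\mix{v_{J^c}}-B(J)\ge\mix{\Delta_{(J\cup S)^c}}-\mix{\Delta_{S\setminus J}}\ge\big(\tfrac12-\tfrac14\big)\mix\Delta .
\]

For \eqref{g2} we use Maurey's sampling argument, as in \cite{Oli}. Let $\xi_1,\dots,\xi_s$ be independent, each equal to $\mix{v_{J^c}}v_{\{j\}}/\|v^j\|$ with probability $\|v^j\|/\mix{v_{J^c}}$, $j\notin J$. If $v_{J^c}=0$, take $\xi_i=0$. The vector $v'=v_J+s^{-1}\sum_i\xi_i$ has mean $v$ and at most $2s$ nonzero groups. By \eqref{conc},
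\[
\kappa^2\|v_J\|^2\le\E\|Av'\|^2\le\|Av\|^2+\E\|A\xi_1\|^2/s,
\]
and $\|A\xi_1\|=\mix{v_{J^c}}$.

Finally, $|S\setminus J|\le|J\setminus S|$, so $\sum_{S\setminus J}\pi_j\le\sum_{J\setminus S}\pi_j$. Hence $B(J)\le\sum_{S\setminus J}(\|b^j\|-\pi_j)+\sum_{J\setminus S}\pi_j$, which gives \eqref{g3}.
\end{proof}

The next lemma controls the noise for all sets $J$ at once, so it applies to sets chosen from the data. Its use of Gaussian concentration is close to that in \cite{BLT17}.

\begin{lemma}\label{noise}
With probability at least $1-\delta/16$, the following holds for all $k\in\N_M$ and all $J$ with $|J|\le k$. First, $\big|\|P_Jw\|^2-d_J\big|\le4p_k$. Second, $(I-P_J)w=w'+w''$, where
\[
P_Jw'=0,\qquad\ip{w'}\mu=0,\qquad\|A^\top w'\|_{2,\infty}\le\nu_k,\qquad\|w''\|^2\le16k\ell_k.
\]
\end{lemma}

\begin{proof}
Fix $k$ and $J$, and put $x=2k\ell_k$. By Lemma \ref{gauss}(a), the first claim fails with probability at most $2e^{-x}$.

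Let $V=\{u:P_Ju=0,\ \ip u\mu=0\}$, let $\Pi$ be the projector onto $V$, and let $V_0=\{u\in V:\|A^\top u\|_{2,\infty}\le\nu_k\}$. By Lemma \ref{gauss}(b), each event $\|(A^\top\Pi w)^j\|\le\nu_k$ has probability at least $1-k/(eM)$. Lemma \ref{gauss}(c) then gives
\[
\Pr(\Pi w\in V_0)\ge(1-k/(eM))^M\ge e^{-k}.
\]
The function $\varphi(w)=\mathrm{dist}(\Pi w,V_0)$ is $1$-Lipschitz. Thus $e^{-k}\le\Pr(\varphi\le0)\le e^{-(\E\varphi)^2/2}$, so $\E\varphi\le\sqrt{2k}$. It follows that $\varphi\le\sqrt{2k}+\sqrt{2x}$ except with probability $e^{-x}$. The projector $I-P_J-\Pi$ has rank at most one, so $\|(I-P_J-\Pi)w\|^2\le2x$ except with probability $e^{-x}$. Take for $w'$ the point of $V_0$ nearest to $\Pi w$. Then
\[
\|w''\|^2\le2x+(\sqrt{2k}+\sqrt{2x})^2\le16k\ell_k.
\]
There are at most $(eM/k)^k$ sets with $|J|\le k$. The total probability of failure is therefore at most $4(\delta/8)^2\sum_ke^{-k}\le\delta/16$.
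\end{proof}

We can now show that it is enough for $\cJ$ to contain one good set.

\begin{lemma}\label{select}
Let $\gamma=\frac12\min(1,\sqrt{L/T})$ and
\[
\cR=\min_{J\in\cJ}\big\{T|J|+44p_{|J|}+8\nu_{|J|}B(J)\big\}.
\]
On the event of Lemma \ref{noise},
\[
\|A(\hat b-b)\|^2\le(1+2\gamma)\cR,\qquad d_{\hat J}\le\cR,\qquad6\sqrt T\,\mix{\hat b_{\hat J^c}}\le\cR.
\]
\end{lemma}

\begin{proof}
Consider a pair $(J,v)$ with $P_JAv=P_JY$. Put $k=|J|$ and $f=(I-P_J)(Av-\mu)$. Then $\|Av-\mu\|^2=\|P_Jw\|^2+\|f\|^2$ and
\begin{equation}\label{rss}
\|Y-Av\|^2-\|w\|^2=-\|P_Jw\|^2+\|f\|^2-2\ip wf.
\end{equation}
For each $J\in\cJ$ we may take $v_{J^c}=b_{J^c}$ and fit $v_J$ by least squares, which gives $f=0$. Hence $\mathrm{Crit}(\hat J,\hat b)-\|w\|^2\le\cR$.

Now take $(J,v)=(\hat J,\hat b)$. This pair satisfies $P_JAv=P_JY$ because $v_J$ is not penalized. By Lemma \ref{noise}, $\ip{w'}f=\ip{w'}{Av_{J^c}}\le\nu_k\mix{v_{J^c}}$. Since $\ell_k\le L$, we also have
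\[
2\ip{w''}f\le\gamma\|f\|^2+16k\ell_k/\gamma\le\gamma\|f\|^2+32p_k.
\]
Inserting these bounds in \eqref{rss} and \eqref{crit} yields
\[
\cR\ge\big(2d_J-\|P_Jw\|^2+8p_k\big)+(1-\gamma)\|f\|^2+6\nu_k\mix{v_{J^c}}.
\]
The first bracket is at least $\max(d_J,\|P_Jw\|^2)$. The claims follow because $(1-\gamma)^{-1}\le1+2\gamma$.
\end{proof}

The Group Lasso provides a set with $B(J)$ of order $s\sqrt T/\kappa^2$ for large $T$. With such a set, Lemma \ref{select} only recovers the known rate. The improvement comes from the next proposition, which is proved in Section \ref{sec:4}. Define
\[
\rho(u)=\big(u\log(e/u)\big)^{1/4}\ \text{ for }0<u\le1,\qquad\rho(u)=1\ \text{ for }u>1.
\]
This function satisfies $\min(u,1)^{1/4}\le\rho(u)\le1$ and $\rho(2u)\le2^{1/4}\rho(u)$.

\begin{proposition}\label{screen}
Let Assumption \ref{RE} hold, with $M(b)\le s<M$. Let $J$ be a fixed set with $|J|=s$ and $B(J)\le K$. Let $Y'\sim\cN(\mu,\varsigma^2I)$ with known $\varsigma\ge1$, and let $m\ge256s/\kappa^2$ and $L\le\Lambda\le T$. Then, with probability at least $1-5Me^{-\Lambda}$, the set $J'=\mathrm{Screen}(J,Y';m,\Lambda,K)$ satisfies
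\[
B(J')\le\tfrac14B(J)+C_1m\varsigma\sqrt T\,\rho(\Lambda/T).
\]
\end{proposition}

Here is our main result.

\begin{theorem}\label{main}
In the model \eqref{model}, let $M\ge2$ and $n,T\ge1$. Suppose that $X^\top X/n$ has unit diagonal, that $M(\beta^*)\le s$, and that Assumption \ref{RE} holds. Put
\[
\cE=\frac C{\kappa^2}\Big\{\rho\Big(\frac LT\Big)+\frac{\ell_s}T\Big\},
\]
where $C$ is a sufficiently large absolute constant. Then, with probability at least $1-\delta$,
\begin{equation}\label{t1}
\frac1{nT}\|X(\hat\beta-\beta^*)\|^2\le\frac{\sigma^2s}n\,(1+\cE).
\end{equation}
If $\cE\le1$, then on the same event
\begin{equation}\label{t2}
\frac1{\sqrt T}\mix{\hat\beta-\beta^*}\le\frac{6\sigma}\kappa\frac s{\sqrt n},\qquad
\frac1{\sqrt T}\|\hat\beta-\beta^*\|\le\frac{4\sigma}\kappa\sqrt{\frac sn}.
\end{equation}
\end{theorem}

\begin{proof}
We work on the events of Lemma \ref{noise} for $w$ and for $(Y^{(0)}-\mu)/2$. By Lemma \ref{select}, inequality \eqref{t1} follows from
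\begin{equation}\label{goal}
(1+2\gamma)\cR\le sT(1+\cE).
\end{equation}
Write $\rho=\rho(L/T)$. We have $2\gamma\le\rho\le1$ and $p_s\le sT\rho+2s\ell_s$. If $s=M$, the candidate $\N_M$ gives \eqref{goal}. So let $s<M$, and consider Step 2 with $k=s$.

\emph{The initial set.} Put $\Delta=\tilde b-b$. Compare the values of \eqref{init} at $\tilde b$ and at $b$, and use Lemma \ref{noise} with $J=\emptyset$. This gives
\[
\|A\Delta\|^2+16\nu_s\big(\mix{\tilde b}-\mix b\big)\le4\nu_s\mix\Delta+16\sqrt{s\ell_s}\,\|A\Delta\|.
\]
If $\Delta$ is concentrated, \eqref{conc} yields $\|A\Delta\|\le96\nu_s\sqrt s/\kappa$. If it is not, then $\mix{\tilde b}-\mix b\ge\mix\Delta/2$, and so $4\nu_s\mix\Delta\le64s\ell_s$. In both cases, by \eqref{g3},
\begin{equation}\label{start}
B(J_{h_0+1})\le\mix\Delta\le384s\nu_s/\kappa^2.
\end{equation}
If $T<L$, then $h_0=0$ and $\rho=1$, and \eqref{start} proves \eqref{goal}.

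From now on $T\ge L$, so that $\nu_s\le3\sqrt T$. If $256s/\kappa^2>MT$, the candidate $\N_M$ gives $\cR\le89MT\le89\cdot256\,s/\kappa^2$. This proves \eqref{goal}, since $T\rho\ge1$. Otherwise $m=\lceil256s/\kappa^2\rceil$ belongs to $\N_{MT}$, and we follow the run with this $m$.

\emph{The screening steps.} Let
\[
u_h=m\,2^{(h+1)/2}\sqrt T\rho(\Lambda_h/T),\qquad C_2=\max(5,2C_1),\qquad C_*=4C_2.
\]
For $h\le h_0$ we have $u_{h+1}\le2u_h\le4mT$. Since $\Lambda_{h_0+1}>T$, inequality \eqref{start} gives $B(J_{h_0+1})\le5m\sqrt T\le C_2u_{h_0+1}$.

Suppose that $B(J_{h+1})\le C_2u_{h+1}$. Then $B(J_{h+1})\le C_*mT$. The set $J_{h+1}$ is independent of $Y^{(h)}$, so Proposition \ref{screen} applies conditionally on it. Except with probability $5Me^{-\Lambda_h}$, we get
\[
B(J_h)\le C_2u_h/2+C_1u_h\le C_2u_h.
\]
These probabilities sum to at most $10Me^{-L}\le\delta/2$. Thus, with probability at least $1-\delta$ overall, $\cJ$ contains a set $J_1$ of size $s$ with $B(J_1)\le2C_2m\sqrt T\rho$. Therefore
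\[
\cR\le sT+44p_s+48C_2mT\rho,
\]
which proves \eqref{goal}.

\emph{Estimation.} Let $\cE\le1$, and now put $\Delta=\hat b-b$. By \eqref{goal} and Lemma \ref{select},
\[
\|A\Delta\|^2\le2sT,\qquad d_{\hat J}\le2sT,\qquad\mix{\hat b_{\hat J^c}}\le s\sqrt T/3.
\]
By \eqref{conc}, $d_J=T|J|$ whenever $|J|\le4s$. Hence $|\hat J|\le2s$. If $\Delta$ is not concentrated, then $\hat J\cup S$ carries at most three quarters of $\mix\Delta$. In that case $\mix\Delta\le4s\sqrt T/3$, and \eqref{g2} gives $\kappa^2\|\Delta_{J_\Delta}\|^2\le4sT$. Using \eqref{conc} in the other case, we always have
\[
\mix\Delta\le4\sqrt2\,s\sqrt T/\kappa,\qquad\|\Delta_{J_\Delta}\|^2\le4sT/\kappa^2.
\]
Moreover $\|\Delta_{J_\Delta^c}\|^2\le\mix{\Delta_{J_\Delta}}\mix{\Delta_{J_\Delta^c}}/s\le\mix\Delta^2/(4s)$. Thus $\|\Delta\|^2\le12sT/\kappa^2$, and \eqref{t2} follows.
\end{proof}

We draw four conclusions from the theorem.

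\begin{enumerate}
\item \emph{The restricted eigenvalue leaves the leading term.} Suppose that
\[
\frac{T}{\kappa^{-8}\log(e/\kappa)\,\log M}\to\infty,
\]
and let $\delta\to0$ slowly enough. Then $\cE\to0$, and the error is at most $(1+o(1))\sigma^2s/n$. By Proposition \ref{low1}, this is the exact minimax behavior for every design satisfying Assumption \ref{RE}. By Proposition \ref{low2}, the Group Lasso can be worse by a factor of order $\kappa^{-2}$.

\item \emph{The number of tasks has the right order in $M$.} For orthonormal designs and $s\le M/2$, the minimax error is at least of order $(\sigma^2s/n)\log(eM/s)/T$ \cite[Theorem 6.1]{LPGT}. Hence, for $s\le\sqrt M$ and $T=o(\log M)$, no estimator stays within a constant factor of the oracle risk.

\item \emph{The rate is not worse when there are few tasks.} Since $\rho\le1$, the bound \eqref{t1} is always at most a constant times $\kappa^{-2}(\sigma^2s/n)(1+\ell_s/T)$. For $\delta=1/M$, the quantity $\ell_s$ is of order $\log(eM/s)$. Up to an absolute constant, \eqref{t1} thus contains the prediction bounds of \cite{LPTG,LPGT}.

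\item \emph{Estimation improves as well.} The bounds in \cite{LPTG} that correspond to \eqref{t2} have $\kappa^{-2}$ in place of $\kappa^{-1}$. The Euclidean one also requires Assumption \ref{RE} at order $2s$.
\end{enumerate}

The result has limitations. The method uses the Gaussian law of the noise and the value of $\sigma$. The constants and the degree of the polynomial are large, so it is not a practical algorithm as it stands. We do not claim that the exponent $1/4$ in $\rho$, or the power $\kappa^{-8}$ above, is optimal.

\section{Screening of variables below the noise level}\label{sec:4}

In this section we define $\mathrm{Screen}(J,Y';m,\Lambda,K)$ and prove Proposition \ref{screen}. The routine builds a linear map $\bar\Gamma$ such that $\bar\Gamma\mu$ is close to $b$. We cannot observe $\bar\Gamma\mu$, but we can estimate the norms of its groups, and this is enough to rank the variables.

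Take positive weights $\theta=(\theta_j:j\notin J)$ with sum $m$. For $u\in\R^{nT}$, let $\Gamma_\theta u$ be the minimum-norm minimizer over $v$ of
\[
\|u-Av\|^2+\sum_{j\notin J}\|v^j\|^2/\theta_j,
\]
and put $R_\theta=I-A\Gamma_\theta$. Both maps are linear and act on each task separately. The optimality of $v=\Gamma_\theta u$ gives
\begin{equation}\label{kkt}
(A^\top R_\theta u)_J=0,\qquad v^j=\theta_j(A^\top R_\theta u)^j\ \ (j\notin J),\qquad\|R_\theta u\|\le\|(I-P_J)u\|.
\end{equation}

We would like to raise $\theta_j$ when $\|(A^\top R_\theta\mu)^j\|^2$ is large. This takes many rounds, and each round needs fresh noise, so squaring a noisy version would be far too inaccurate. We use instead a cosine statistic with a random frequency for moderate entries, and a linear statistic for large entries.

The parameters are
\begin{gather*}
\eps=\tfrac1{100},\qquad H=\log(eT/\Lambda),\qquad q=e^{-H},\qquad\tau=20\sqrt H,\qquad\Omega=\frac1{6\tau},\qquad Z=\frac6{\eps\Omega^2},\\
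\alpha=\sqrt{\frac\Lambda{ZT}},\qquad\eta=\frac{\eps\alpha}{12},\qquad N=\Big\lceil\frac{72(K+\tau)^2}{\eps^2}\Big\rceil,\qquad\omega_0=\frac2{\eps\Omega N}.
\end{gather*}
Note that $\alpha\le1$ and that $Z$ is a constant multiple of $H$. The routine has four steps.

\begin{enumerate}
\item Multiply $Y'$ by $\sqrt{\eta/3}/\varsigma\le1$. \emph{In the rest of this section, $b$, $\mu$ and $B(\cdot)$ are multiplied by the same factor.} By Lemma \ref{clone}, split the result into independent copies $Y^{[1]},Y^{[2]},Y^{[3]}\sim\cN(\mu,\eta I)$.

\item For each task $t$, draw $\omega_{1t},\dots,\omega_{Nt}$ independently from the density $\omega_0/\omega^2$ on $[\omega_0,\infty)$. Put $\zeta_{it}=(\omega_{it}/\Omega)^{4/3}\mathbf 1\{\omega_{it}\le\Omega\}$. Redraw the whole sequence for task $t$ until $\sum_i\zeta_{it}\le2Z$.

Split $Y^{[1]}_t$ into $N$ copies with variance $N\eta$, one for each round $i$. Split $Y_t^{[2]}$ into copies with variances $\alpha/(\Omega^2\zeta_{it})$, one for each round $i$ with $\zeta_{it}>0$. This is possible because the inverse variances sum to at most $2Z\Omega^2/\alpha=1/\eta$.

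\item Start from $\Phi_{0j}=1$, $j\notin J$. In round $i=1,\dots,N$, set
\[
\theta_{ij}=m\,\Phi_{i-1,j}\Big/\sum_{j'\notin J}\Phi_{i-1,j'},
\]
and let $c_i=A^\top R_{\theta_i}\mu$, with unobserved entries $c_{itj}$. Apply the $t$-th block of $A^\top R_{\theta_i}$ to the copies assigned to round $i$ and task $t$. The rows of this block have norm at most one. After adding independent Gaussian noise to make up the variance, we therefore obtain observations
\[
U_{itj}\sim\cN(c_{itj},N\eta),\qquad V_{itj}\sim\cN\big(c_{itj},\alpha/(\Omega^2\zeta_{it})\big)\quad(\text{if }\zeta_{it}>0),
\]
conditionally on the earlier rounds and the frequencies. Define
\begin{align*}
D_{itj}&=\big(1-e^{\alpha\sqrt{\zeta_{it}}/2}\cos(\omega_{it}V_{itj})\big)\mathbf 1\{\zeta_{it}>0\},\qquad F_{itj}=\prod_{l\le i}(1+\eps D_{ltj}),\\
G_{itj}&=\int\exp\Big\{\frac1N\sum_{l\le i}\big(2zU_{ltj}-(1+2\eta)z^2\big)\Big\}\,\cN\big(0,\tfrac1{2\eps}\big)(dz),\\
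\Phi_{ij}&=\prod_{t=1}^T\big((1-q)F_{itj}+qG_{itj}\big).
\end{align*}
The integral has a closed form, and all factors are positive because $|D_{itj}|\le3$.

\item Let $\bar\Gamma=N^{-1}\sum_i\Gamma_{\theta_i}$, and let $\bar\Gamma^j$ consist of its $T$ rows for variable $j$. Return the set $J'$ that indexes the $|J|$ largest of the scores
\[
\pi_j=\big(\|\bar\Gamma^jY^{[3]}\|^2-\eta\|\bar\Gamma^j\|_F^2\big)_+^{1/2},\qquad j\in\N_M,
\]
where $\|\cdot\|_F$ is the Frobenius norm.
\end{enumerate}

Assume from now on the hypotheses of Proposition \ref{screen}. By \eqref{kkt},
\begin{equation}\label{width}
\|c_i^j\|\le\|(I-P_J)\mu\|\le B(J)\le K.
\end{equation}

Redrawing makes the frequencies dependent. We therefore introduce a \emph{free experiment}, in which nothing is redrawn and the copies in Step 2 are sampled directly from their Gaussian laws. In the free experiment,
\begin{equation}\label{zeta}
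N\,\E\zeta_{it}\le N\omega_0\int_0^\Omega(\omega/\Omega)^{4/3}\omega^{-2}\,d\omega=3N\omega_0/\Omega=Z.
\end{equation}
Since $0\le\zeta_{it}\le1$, Chernoff's bound gives $\Pr(\sum_i\zeta_{it}>2Z)\le e^{-Z/3}\le q$. The actual law of Steps 2 and 3 is thus the free law conditioned on an event of probability at least
\begin{equation}\label{change}
(1-q)^T\ge e^{-2qT}\ge e^{-\Lambda}.
\end{equation}
Let $\E_i$ denote expectation in the free experiment given rounds $1,\dots,i-1$. Under this conditioning $c_i$ is fixed, and the variables of round $i$ are independent across tasks.

\begin{lemma}\label{round}
Let $\psi=1-6\eps$, $j\notin J$ and $c=c_{itj}$. Then
\begin{equation}\label{r1}
\E_iF_{itj}\le e^{c^2/N}F_{i-1,tj},\qquad\E_iG_{itj}\le e^{c^2/N}G_{i-1,tj},
\end{equation}
and, for every $z$ with $|z|\le\tau$,
\begin{equation}\label{r2}
\E_i\frac1{1+\eps D_{itj}}\le\exp\Big\{-\frac\psi N(2zc-z^2)+\frac\Lambda{TN}\Big\}.
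\end{equation}
\end{lemma}

\begin{proof}
We drop the indices. For every real $z$,
\[
\E_i\exp\{(2zU-(1+2\eta)z^2)/N\}=\exp\{(2zc-z^2)/N\}\le e^{c^2/N}.
\]
This proves the claim for $G$.

Given $\omega\le\Omega$, we have $\omega V\sim\cN(\omega c,a)$ with $a=\alpha\sqrt\zeta\le1$. Hence $\E_i[D\mid\omega]=1-\cos\omega c$ and
\begin{align*}
\E_i[D^2\mid\omega]&=1-2\cos\omega c+\sinh a+e^{-a}\cos^2\omega c\\
&\le1-2\cos\omega c+\cosh a\le2(1-\cos\omega c)+a^2.
\end{align*}
Average over $\omega$, and use \eqref{zeta} and $\alpha^2Z=\Lambda/T$. We get
\[
\eps\,\E_iD=\frac{g(c)}N,\qquad\E_iD^2\le2\,\E_iD+\frac\Lambda{TN},\qquad\text{where } g(c)=\frac2\Omega\int_{\omega_0}^\Omega\frac{1-\cos\omega c}{\omega^2}\,d\omega.
\]
Since $g(c)\le c^2$, the claim for $F$ follows.

To bound $g$ from below, let $\omega_1=\min(\Omega,1/(3|c|))$. By \eqref{width} and the choice of $N$, we have $\omega_0\le\eps/(6(K+\tau))\le\eps\omega_1$. Also $1-\cos x\ge(1-\eps)x^2/2$ for $|x|\le1/3$. Integrating over $[\omega_0,\omega_1]$ gives
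\[
g(c)\ge(1-\eps)^2c^2\omega_1/\Omega=(1-\eps)^2\min(c^2,2\tau|c|).
\]
Finally, $(1+x)^{-1}\le1-x+2x^2$ for $x\ge-1/2$, so
\[
\E_i\frac1{1+\eps D}\le1-(1-4\eps)\frac{g(c)}N+\frac\Lambda{TN}\le1-\frac\psi N\min(c^2,2\tau|c|)+\frac\Lambda{TN}.
\]
This implies \eqref{r2}, because $\min(c^2,2\tau|c|)\ge2zc-z^2$ for $|z|\le\tau$.
\end{proof}

Put
\[
\bar c=\frac1N\sum_ic_i,\qquad Q_i=\sum_{j\notin J}\theta_{ij}\|c_i^j\|^2,\qquad Q=\frac1N\sum_iQ_i.
\]
The next lemma is a regret bound for the weights.

\begin{lemma}\label{regret}
Fix vectors $z^j\in\R^T$, $j\notin J$. In the actual experiment, with probability at least $1-e^{-\Lambda}$,
\[
\psi\big(2\ip{z^j}{\bar c^j}-\|z^j\|^2\big)\le(1+\eps)Q/m+12\Lambda\qquad\text{for all }j\notin J.
\]
\end{lemma}

\begin{proof}
We bound $\log\Phi_{Nj}$ from both sides in the free experiment.

\emph{Upper bound.} By \eqref{width}, $\|c_i^j\|^2/N\le\eps$. By \eqref{r1} and independence across tasks,
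\[
\E_i\Phi_{ij}\le\Phi_{i-1,j}\,e^{\|c_i^j\|^2/N}\le\Phi_{i-1,j}\big(1+(1+\eps)\|c_i^j\|^2/N\big).
\]
Therefore $\big(\sum_j\Phi_{ij}\big)\exp\{-(1+\eps)\sum_{l\le i}Q_l/(mN)\}$ is a supermartingale. Its initial value is at most $M\le e^\Lambda$. By Markov's inequality, except with probability $e^{-3\Lambda}$,
\begin{equation}\label{up}
\max_{j\notin J}\log\Phi_{Nj}\le(1+\eps)Q/m+4\Lambda.
\end{equation}

\emph{Moderate entries.} Fix $j$, write $z_t$ for the entries of $z^j$, and let $\mathcal T=\{t:|z_t|\le\tau\}$. Multiplying \eqref{r2} over $t\in\mathcal T$ and iterating over the rounds gives
\[
\E\exp\Big\{\sum_{t\in\mathcal T}\big[\psi(2z_t\bar c_{tj}-z_t^2)-\log F_{Ntj}\big]\Big\}\le e^\Lambda.
\]
By Markov's inequality and \eqref{change}, except with probability $e^{-3\Lambda}$,
\begin{equation}\label{lo1}
\sum_{t\in\mathcal T}\log\big((1-q)F_{Ntj}\big)\ge\psi\sum_{t\in\mathcal T}(2z_t\bar c_{tj}-z_t^2)-5\Lambda.
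\end{equation}

\emph{Large entries.} Write $\bar U_t=N^{-1}\sum_iU_{itj}=\bar c_{tj}+\xi_t$. Given the past, the vector $(U_{itj}-c_{itj})_t$ has the fixed law $\cN(0,N\eta I)$. So the $\xi_t$ are independent $\cN(0,\eta)$. With $a=1+2\eta+\eps\le2$, the Gaussian integral equals
\[
G_{Ntj}=\sqrt{\eps/a}\,\exp(\bar U_t^2/a).
\]
For $t\notin\mathcal T$ we have $H+\frac12\log(a/\eps)\le4H\le\eps z_t^2$. Also $\bar U_t^2/a\ge2\psi z_t\bar U_t-a\psi^2z_t^2$. Hence
\[
\log(qG_{Ntj})\ge2\psi z_t\bar c_{tj}+2\psi z_t\xi_t-(a\psi^2+\eps)z_t^2.
\]
By the exponential Markov inequality, except with probability $e^{-3\Lambda}$,
\[
\sum_{t\notin\mathcal T}2\psi z_t\xi_t\ge-2\eta\psi^2\sum_{t\notin\mathcal T}z_t^2-3\Lambda.
\]
Since $(a+2\eta)\psi^2+\eps\le1.02\,\psi^2+0.01\le\psi$, we obtain
\begin{equation}\label{lo2}
\sum_{t\notin\mathcal T}\log(qG_{Ntj})\ge\psi\sum_{t\notin\mathcal T}(2z_t\bar c_{tj}-z_t^2)-3\Lambda.
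\end{equation}

The left sides of \eqref{lo1} and \eqref{lo2} add up to at most $\log\Phi_{Nj}$. Together with \eqref{up}, this gives the claim in the free experiment, with probability of failure at most $3Me^{-3\Lambda}$. By \eqref{change}, the actual probability of failure is at most $3Me^{-2\Lambda}\le e^{-\Lambda}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{screen}]
Write $B=B(J)$, $v_i=\Gamma_{\theta_i}\mu$ and $\bar v=\bar\Gamma\mu$.

\emph{The vector $\bar v$ is close to $b$.} By \eqref{kkt}, $\ip{v_i}{c_i}=Q_i$. Also $\ip{b-v_i}{c_i}=\|A(b-v_i)\|^2$. Averaging over $i$ and using convexity,
\begin{equation}\label{energy}
\ip b{\bar c}\ge\|A(\bar v-b)\|^2+Q.
\end{equation}
Suppose that $B>0$. Apply Lemma \ref{regret} with $z^j=(B/m)b^j/\|b^j\|$ for $j\in S\setminus J$, and $z^j=0$ otherwise. Multiply the $j$-th inequality by $m\|b^j\|/B$ and sum. Since $\bar c_J=0$, this gives
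\[
\psi\big(2\ip b{\bar c}-B^2/m\big)\le(1+\eps)Q+12m\Lambda.
\]
If $B=0$, the same inequality holds because $\ip b{\bar c}=0$. Combining it with \eqref{energy},
\[
1.88\,\|A(\bar v-b)\|^2+0.87\,Q\le0.94\,B^2/m+12m\Lambda.
\]
By \eqref{kkt} and the Cauchy--Schwarz inequality, $\mix{\bar v_{J^c}}\le\sqrt{mQ}$. Consequently
\[
\mix{\bar v_{J^c}}\le\tfrac{17}{16}B+4m\sqrt\Lambda,\qquad\sqrt m\,\|A(\bar v-b)\|\le B+3m\sqrt\Lambda.
\]
Since $\sqrt s/\kappa\le\sqrt m/16$, inequality \eqref{g1} yields
\begin{equation}\label{close}
\mix{\bar v-b}\le B/4+16m\sqrt\Lambda.
\end{equation}

\emph{The map $\bar\Gamma$ has small norm.} Let $\gamma_j$ be the operator norm of $\bar\Gamma^j$. Take any $u$ and any weights $\theta$ with sum $m$, and put $v=\Gamma_\theta u$. For $j\notin J$, \eqref{kkt} gives $\|v^j\|\le\theta_j\|u\|$. It also gives
\[
\|Av\|^2+\sum_{j\notin J}\|v^j\|^2/\theta_j=\ip u{Av}.
\]
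This identity implies $\|Av\|\le\|u\|$, so both of its sides are at most $\|u\|^2$. Next, $\mix{v_{J^c}}^2\le m\sum_{j\notin J}\|v^j\|^2/\theta_j$, so \eqref{g2} gives $\kappa^2\|v_J\|^2\le(m/s)\|u\|^2$. As $\kappa^{-2}\le m/s$, we find $\|v_J\|\le(m/s)\|u\|$. Averaging over the rounds,
\begin{equation}\label{opn}
\sum_{j=1}^M\gamma_j\le s\cdot\frac ms+m=2m.
\end{equation}

\emph{The scores are accurate.} The copy $Y^{[3]}$ is independent of $\bar\Gamma$. Given $\bar\Gamma$, we have $\bar\Gamma^jY^{[3]}=\bar v^j+\xi$, where $\xi$ is a centered Gaussian vector in $\R^T$. Its covariance has trace $\eta\|\bar\Gamma^j\|_F^2$ and operator norm $\eta\gamma_j^2$. Apply Lemma \ref{gauss}(a) to $\|\xi\|^2$ and Lemma \ref{gauss}(b) to $\ip{\bar v^j}\xi$. Except with probability $4e^{-\Lambda}$,
\[
\big|\pi_j^2-\|\bar v^j\|^2\big|\le2\gamma_j\sqrt{2\eta\Lambda}\,\|\bar v^j\|+4\eta\gamma_j^2\sqrt{T\Lambda}.
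\]
For nonnegative numbers, $|x^2-x_0^2|\le a_1x_0+a_2^2$ implies $|x-x_0|\le a_1+a_2$. Since $\eta\le\sqrt{\Lambda/T}\le1$, we get $\big|\pi_j-\|\bar v^j\|\big|\le5\gamma_j\sqrt\Lambda$.

Now \eqref{g3}, \eqref{close} and \eqref{opn} show that, with probability at least $1-5Me^{-\Lambda}$,
\[
B(J')\le B/4+26m\sqrt\Lambda.
\]
Undoing the scaling of Step 1 turns the last term into $26m\varsigma\sqrt{3\Lambda/\eta}$. Finally, $\Lambda/\eta=12\sqrt{Z\Lambda T}/\eps$ is a constant multiple of $T\rho(\Lambda/T)^2$.
\end{proof}

\section{Lower bounds}\label{sec:5}

We first record the standard fact that the leading term of \eqref{t1} cannot be reduced.

\begin{proposition}\label{low1}
Let Assumption \ref{RE} hold. For every estimator $\check\beta$, possibly randomized, and every $u\in(0,1)$,
\[
\sup_{M(\beta^*)\le s}\Pr\Big(\frac1{nT}\|X(\check\beta-\beta^*)\|^2\ge(1-u)\frac{\sigma^2s}n\Big)\ge1-e^{-u^2sT/4}.
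\]
\end{proposition}

\begin{proof}
Fix $J$ with $|J|=s$, so that $d_J=sT$. Give $\mu$ the prior $\cN(0,aP_J)$. The posterior is Gaussian with covariance $\frac a{1+a}P_J$. Among balls of a given radius, the one centered at the posterior mean has the largest posterior mass. Letting $a\to\infty$ shows that the supremum is at least $\Pr(\chi^2_{sT}\ge(1-u)sT)$. Now apply Lemma \ref{gauss}(a).
\end{proof}

The next result shows that no analysis of the Group Lasso could give Theorem \ref{main}. Its proof adapts the noise barrier and large signal bias arguments of \cite{Bel}.

\begin{proposition}\label{low2}
Let $s$ be even, $0<\kappa\le1$, $n\ge M\ge s+s/\kappa^2$ and $T\ge1$. There are $X$ and $\beta^*$ satisfying the assumptions of Theorem \ref{main} such that, with probability at least $1-2\exp(-sT/(512\kappa^2))$,
\[
\frac1{nT}\|X(\hat\beta^{GL}-\beta^*)\|^2\ge\frac1{256\kappa^2}\,\frac{\sigma^2s}n
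\]
simultaneously for all values of the tuning parameter.
\end{proposition}

\begin{proof}
Arrange the first $s$ variables in pairs. In every task, let the two unit columns of a pair have inner product $\kappa^2-1$, and let all other pairs of columns be orthogonal. The smallest eigenvalue of $A^\top A$ is $\kappa^2$. Fix a unit vector $z\in\R^T$. Put $b^j=b_0z$ for $j\le s$, where $b_0=2\sqrt{sT}/\kappa^2$, and $b^j=0$ for $j>s$. Then $\|\mu\|=b_0\kappa\sqrt s$. In standard units, the Group Lasso $\hat v$ minimizes $\|Y-Av\|^2+2\nu\mix v$ for some $\nu\ge0$. Let $\Delta=\hat v-b$.

Suppose that $\nu\le\sqrt T/4$. For $j>s$, the group $\hat v^j$ lies within distance $\nu$ of $(A^\top w)^j$. The vector $(A^\top w)_{S^c}$ is standard Gaussian in dimension $d=(M-s)T$. By Lemma \ref{gauss}(a), its norm is at least $\sqrt d/2$, except with probability $e^{-9d/64}$. On that event $\|A\Delta\|\ge\sqrt d/4\ge\sqrt{sT}/(4\kappa)$.

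Suppose that $\nu>\sqrt T/4$. We may assume that $\|A\Delta\|\le\sqrt{sT}/\kappa$, so that $\|\Delta\|\le b_0/2$. For $j\le s$, the vector $\hat v^j$ is then nonzero and $\ip{\hat v^j}z\ge\|\hat v^j\|/2$. The optimality conditions read $(A^\top(w-A\Delta))^j=\nu\hat v^j/\|\hat v^j\|$. Taking the inner product with $b$ gives $\ip\mu{w-A\Delta}\ge\nu b_0s/2$. Hence
\[
\|A\Delta\|\ge\frac{\sqrt{sT}}{8\kappa}-\frac{\ip\mu w}{\|\mu\|}\ge\frac{\sqrt{sT}}{16\kappa},
\]
except with probability $\exp(-sT/(512\kappa^2))$. Neither exceptional event depends on $\nu$.
\end{proof}

Thresholding or refitting the estimator of \cite{LPTG} does not remove the loss. That paper takes $\nu\ge2\sqrt T$ and works on the event $\|A^\top w\|_{2,\infty}\le\nu/2$. Use the design above with $b_0=\nu/(2\kappa^2)$. On that event $\|A^\top Y\|_{2,\infty}\le\nu$, so the Group Lasso selects no variable, although $\|\mu\|^2\ge sT/\kappa^2$.

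\appendix
\section{Auxiliary results}

The first lemma is the sample cloning device; see \cite{Nem}.

\begin{lemma}\label{clone}
Let $Y\sim\cN(\mu,\varsigma^2I)$ and $\sum_{i=1}^k\varsigma_i^{-2}\le\varsigma^{-2}$. Without knowing $\mu$, one can generate from $Y$ independent vectors $Y_i\sim\cN(\mu,\varsigma_i^2I)$, $i\in\N_k$.
\end{lemma}

\begin{proof}
By adding one index if necessary, assume that equality holds. Draw independent $\xi_i\sim\cN(0,\varsigma_i^2I)$ and put $Y_i=Y+\xi_i-\varsigma^2\sum_l\xi_l/\varsigma_l^2$. These vectors are jointly Gaussian with mean $\mu$. The covariance of $Y_i$ and $Y_{i'}$ is $(\varsigma^2+\varsigma_i^2\mathbf 1\{i=i'\}-2\varsigma^2+\varsigma^2)I$, as required.
\end{proof}

The second lemma collects published inequalities. Part (a) is \cite[Lemma 1]{LM}, part (b) is \cite[Theorem 5.6]{BLM}, and part (c) is the Gaussian correlation inequality \cite{Roy}.

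\begin{lemma}\label{gauss}
Let $w$ be a standard Gaussian vector and let $x>0$.
\begin{enumerate}
\item[(a)] If $\xi\sim\cN(0,\Sigma)$ with $\Sigma\ne0$, each of the events
\[
\|\xi\|^2-\mathrm{tr}\,\Sigma\ge2\|\Sigma\|_F\sqrt x+2\|\Sigma\|_{\rm op}\,x,\qquad\|\xi\|^2-\mathrm{tr}\,\Sigma\le-2\|\Sigma\|_F\sqrt x
\]
has probability at most $e^{-x}$.
\item[(b)] If $\varphi$ is $1$-Lipschitz, then $\Pr(\varphi(w)\ge\E\varphi(w)+\sqrt{2x})\le e^{-x}$.
\item[(c)] If $K_1,\dots,K_M$ are closed convex sets, symmetric about the origin, then
\[
\Pr\Big(w\in\bigcap_jK_j\Big)\ge\prod_j\Pr(w\in K_j).
\]
\end{enumerate}
\end{lemma}

\end{document}
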